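# The Price of Ranking in Modality Selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

Modalities can be selected greedily, or by scoring each one separately and keeping the highest scores. He et al. (2024) study both methods under approximate conditional independence, but prove a selection guarantee only for the first. We determine the worst-case performance of the second for every label distribution. Let $\mu$ be the probability of the rarest class, $h$ the binary entropy, and $\kappa=H(Y)/h(\mu)$. For conditionally independent modalities and budget $q$, ranking by marginal contribution importance has approximation ratio $\Theta(1/\min\{q,\kappa\})$. Its worst ratio over all budgets is $(1+o(1))(1-e^{-\kappa})/\kappa$ as $\mu\to0$. We also solve the problem for the best possible score. Its ratio is $\Theta(1/\min\{q,\nu\})$, where $\nu$ is the largest inverse hazard rate of the sorted class probabilities, and its worst ratio over all budgets is $(1+o(1))/\nu$ as $\nu\to\infty$. Both results rest on a new inequality: if $U$ and $W$ are independent given $Y$, then $I(U;W)\le 2I(U;Y)I(W;Y)/h(\mu)$.

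**Keywords:** Modality Selection, Feature Importance, Mutual Information, Data Processing Inequalities, Class Imbalance

## 1. Introduction

A learner that can afford only $q$ input modalities would like those that jointly carry the most information about the label. He et al. (2024) give two ways to choose them. Greedy maximization obtains a $1-1/e$ fraction of the optimum, up to an additive term that measures conditional dependence, but it must evaluate sets of modalities over $q$ successive rounds. Ranking by Marginal Contribution Feature Importance (MCI) reduces, under the same assumption, to evaluating each modality once and alone. Ranking matches greedy selection in some of their experiments and falls behind in others, and they give no bound on the utility of its output.

We therefore ask: *When modalities are conditionally independent, how much utility can be lost by ranking them, and which score loses the least?* Submodularity alone gives only the ratio $1/q$, because the highest-ranked modalities could be copies of each other. However, conditional independence restricts redundancy much more than submodularity does. Exact copies, for instance, must be functions of the label, and a nonconstant function of the label carries at least as much information as the indicator of the rarest class.

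We show that noisy modalities obey a quantitative form of this principle. Their utilities add up, within a constant factor, until the total reaches the entropy of that indicator. This holds for any number of classes and any input spaces.

We draw two conclusions. First, the performance of MCI ranking is governed by the share of the label entropy that belongs to the rarest class. For a rare binary label, its ratio tends to the greedy guarantee $1-1/e$. For a balanced binary label with a very rare third class added, it collapses to $1/q$.

Second, this collapse is avoidable. We construct a score that limits the credit a modality can earn from rare classes, and we prove that no score is better by more than a universal constant. For geometrically decaying class probabilities, it has a constant ratio however many classes there are, whereas the ratio of MCI ranking decays exponentially.

## 2. Preliminaries

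This section fixes notation and recalls the results that we build on.

**Notation and problem setup.** The label $Y$ takes values in $\{1,\dots,K\}$, where $K\ge2$, with probabilities $\pi_1\ge\dots\ge\pi_K=\mu>0$. Logarithms are natural, and $h(t)=-t\ln t-(1-t)\ln(1-t)$. The modalities $V=\{X_1,\dots,X_n\}$ take values in arbitrary measurable spaces. Under cross-entropy loss, the utility of $S\subseteq V$ is $I(S;Y)$. For a budget $q\le n$, we write $\mathrm{OPT}=\max_{|S|\le q}I(S;Y)$.

**Assumption 2.1** (He et al., 2024, Assumption 3.1). *Any two disjoint sets $S,S'\subseteq V$ satisfy $I(S;S'\mid Y)\le\epsilon$.*

The case $\epsilon=0$ is conditional independence. We will often use the identity

$$I(U,W;Y)=I(U;Y)+I(W;Y)-I(U;W)+I(U;W\mid Y).\tag{1}$$

Under Assumption 2.1, it implies $I(S;Y)\le\sum_{X\in S}I(X;Y)+|S|\epsilon$.

### 2.1 Marginal Contribution Importance

The MCI of a modality $X$ is $\phi^{mci}_X=\max_{S\subseteq V}\big(I(S\cup\{X\};Y)-I(S;Y)\big)$ (Catav et al., 2021).

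**Proposition 2.1** (He et al., 2024, Proposition 5.4). *Assumption 2.1 implies $0\le\phi^{mci}_X-I(X;Y)\le\epsilon$ for every $X\in V$.*

### 2.2 Scores and Their Ratios

**Definition 2.1.** *A score assigns a real number to a modality $X$, depending only on $q$ and the joint law of $(X,Y)$. Its ratio at $(\pi,q)$ is the infimum of $I(S;Y)/\mathrm{OPT}$ over all conditionally independent collections $V$ with $\mathrm{OPT}>0$ and all sets $S$ of $q$ highest-scoring modalities.*

Let $\rho_q(\pi)$ be the ratio of the score $I(X;Y)$, which equals MCI when $\epsilon=0$. Let $\rho_q^*(\pi)$ be the supremum of the ratios of all scores. We write $\rho(\pi)$ and $\rho^*(\pi)$ for the infima of these quantities over $q$. Our results involve two parameters of the label,

$$\kappa=\frac{H(Y)}{h(\mu)},\qquad \nu=\max_{1\le k\le K}\frac{\pi_k+\dots+\pi_K}{\pi_k}.$$

Both are at least $1$. We always have $\nu\le K$, whereas $\kappa$ is unbounded already for $K=3$.

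## 3. Theoretical Framework

By Eq. (1), the utility lost to redundancy between conditionally independent inputs $U$ and $W$ is $I(U;W)$. We bound this loss using only their separate utilities. Proofs appear in the appendices. Define

$$m(\mu)=\frac{\mu\,(\ln(1/\mu)-1+\mu)}{(1-\mu)^2}.$$

**Theorem 3.1.** *If $U$ and $W$ are independent given $Y$, then*

$$I(U;W)\le\frac{I(U;Y)\,I(W;Y)}{m(\mu)}.\tag{2}$$

*Moreover, $m(\mu)\ge\max\{h(\mu)/2,\ h(\mu)-2\mu\}$.*

**Sharpness.** The constant is within a factor of two of the best one for every label distribution. When some class is rare, its first two asymptotic terms are optimal.

**Proposition 3.1.** *Let $c(\pi)$ be the largest constant that can replace $m(\mu)$ in Eq. (2). Then $c(\pi)\le h(\mu)$, and $c(\pi)=\mu(\ln(1/\mu)-1+o(1))$ as $\mu\to0$, uniformly in $K$ and $\pi$.*

**Accumulation of utility.** Applying Eq. (2) one modality at a time bounds the utility of any set from below.

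**Corollary 3.1.** *Let $\epsilon=0$, $m=m(\mu)$ and $s=\sum_{X\in S}I(X;Y)$. Then $m(1-e^{-s/m})\le I(S;Y)\le s$.*

**Approximate independence.** The lower bound is stable under conditional dependence.

**Proposition 3.2.** *Under Assumption 2.1, with $m$ and $s$ as above, every $\eta>0$ satisfies*

$$I(S;Y)\ge e^{-\eta}m(1-e^{-s/m})-|S|\,\frac{\ln(e/\mu)}{\eta}\,\epsilon.$$

**Comparison to previous results.** A product bound can also be obtained from standard comparisons of divergences (Sason and Verdú, 2016). One bounds $I(U;W)$ by the corresponding $\chi^2$-information, applies Cauchy–Schwarz, and converts both factors back to mutual information. This pays for the rare class twice, giving $m(\mu)^2$ in place of $m(\mu)$. The resulting guarantee for a rare binary label would tend to zero, while the true ratio tends to $1-1/e$.

## 4. Modality Selection via MCI Ranking

We first give the counterpart, for ranking, of the greedy guarantee of He et al. (2024, Theorem 4.1).

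**Theorem 4.1.** *Suppose Assumption 2.1 holds. Let $S_p$ consist of $p\le q$ modalities with the largest MCI, or with the largest $I(X;Y)$. Put $\bar\kappa=H(Y)/m(\mu)$, so that $\kappa\le\bar\kappa\le2\kappa$. For every $\eta>0$,*

$$I(S_p;Y)\ge e^{-\eta}\,\frac{1-e^{-\bar\kappa p/q}}{\bar\kappa}\,\mathrm{OPT}-p\Big(2+\frac{\ln(e/\mu)}{\eta}\Big)\epsilon.\tag{3}$$

*In particular, $\rho_q(\pi)\ge(1-e^{-\bar\kappa})/\bar\kappa$.*

The dependence on the label cannot be removed. Matching instances exist for every distribution and every budget.

**Theorem 4.2.** *For all $\pi$ and $q$,*

$$\frac{0.43}{\min\{q,\kappa\}}\le\rho_q(\pi)\le\frac{1.59}{\min\{q,\kappa\}},\qquad \frac{0.43}{\kappa}\le\rho(\pi)\le\frac1\kappa.$$

The gap closes as the rarest class becomes rare, whether through imbalance or through a growing number of classes.

**Theorem 4.3.** *As $\mu\to0$, uniformly in $K$ and $\pi$,*

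$$\rho(\pi)=(1+o(1))\,\frac{1-e^{-\kappa}}{\kappa}.$$

**Remark.** For $K\ge3$, conditional independence alone gives no such guarantee for ranking by exact Shapley values. Take $N$ copies of $\mathbb 1(Y=1)$, and $q$ modalities that independently reveal $Y$ with probability $\delta$ and are blank otherwise. Each copy has Shapley value at most $H(Y)/N$. Each other modality has value at least $\delta(1-\delta)^{q-1}H(Y\mid\mathbb 1(Y=1))>0$. For large $N$ the latter are selected. Their joint utility is at most $q\delta H(Y)$, while $\mathrm{OPT}\ge h(\pi_1)$.

## 5. Modality Selection via an Optimal Score

In this section $\epsilon=0$. MCI ranking fails when it spends its budget learning the same rare class repeatedly. We prevent this by measuring information among the $k$ most likely classes and capping the result at the level where Corollary 3.1 saturates. Put

$$b_k=\pi_1+\dots+\pi_k,\qquad f_k(S)=b_k\,I(S;Y\mid Y\le k),\qquad m_k=b_k\,m(\pi_k/b_k).$$

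Here $f_k$ conditions on the event $\{Y\le k\}$, and $m_k$ is defined for $k\ge2$.

**Definition 5.1.** *With $L=3+\ln\nu$, the capped score of a modality is*

$$\sigma(X)=\max_{2\le k\le K}\ \min\Big\{m_k,\ \frac qL f_k(X)\Big\}.$$

All the values $f_k(X)$ are obtained by restricting and renormalizing the posterior $\Pr(Y\mid X)$. The capped score therefore needs only one predictor per modality.

**Theorem 5.1.** *For all $\pi$ and $q$, the capped score has ratio at least $1/(13\nu)$. As $\nu\to\infty$, its ratio is at least $(1-o(1))/\nu$, uniformly in $K$, $\pi$ and $q$.*

The next theorem shows that this is optimal. The only exception is a budget $q<\nu$, where the ratio $1/q$ guaranteed by MCI ranking already has the optimal order.

**Theorem 5.2.** *For all $\pi$ and $q$,*

$$\frac1{13\min\{q,\nu\}}\le\rho^*_q(\pi)\le\frac4{\min\{q,\nu\}}.$$

*Moreover, $\rho^*(\pi)=(1+o(1))/\nu$ as $\nu\to\infty$, uniformly in $K$ and $\pi$.*

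**Remark.** A family of classification tasks thus admits constant-factor ranking at all budgets if and only if $\nu$ is bounded. MCI is such a ranking if and only if $\kappa$ is bounded. Both conditions can be checked from class frequencies, before any modality is collected.

## 6. Examples

Table 1 evaluates our results on several label distributions.

| Label distribution | MCI ranking, $\rho$ | Best score, $\rho^*$ |
|---|---|---|
| Two classes | $\ge0.43$; tends to $1-1/e$ as $\mu\to0$ | $\ge\rho$ |
| $(\frac12,\frac12-\mu,\mu)$, with $\mu\to0$ | $\sim\mu\log_2(1/\mu)$ | $\ge1/26$ |
| Geometric, $\pi_j\propto2^{-j}$ | $\Theta(K2^{-K})$ | $\ge1/26$ |
| Zipf, $\pi_j\propto1/j$ | $\sim2/(K\ln K)$ | $\sim e/K$ |
| Uniform | $\sim1/K$ | $\sim1/K$ |

Table 1: Worst-case ratios over all budgets. In the last three rows, $K\to\infty$.

The second and third rows have $\nu\le2$. For Zipf's law, $H(Y)\sim\frac12\ln K$, $h(\mu)\sim1/K$, and $\nu\sim\max_k k\ln(K/k)\sim K/e$. The last row shows that MCI is asymptotically the best score for balanced labels. Its gap to greedy selection there is shared by every method that ranks modalities by individual scores.

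## 7. Related Work

**Modality Selection.** Krause and Guestrin (2005) proved that information gain is submodular under conditional independence, so the greedy bound of Nemhauser et al. (1978) applies. Cheng et al. (2022) and He et al. (2024) extended this to approximate independence and showed how to approximate importance scores efficiently. Their results on scores concern the values of the scores, while ours concern the selected set.

**Feature Ranking.** Elashoff et al. (1967) and Cover (1974) showed that the individually best conditionally independent features need not minimize the joint Bayes error. Forman (2004) observed empirically that multi-class rankings can be dominated by features for a few classes. Guarantees for keeping the individually best features are known under spectral conditions on the features (Das and Kempe, 2011; Qian and Singer, 2019). We know of no earlier characterization in terms of the label distribution. The function in Theorem 4.3 also appears in the curvature bound of Conforti and Cornuéjols (1984), for a different algorithm and parameter.

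**Test Scores.** The closest algorithmic work is by Kleinberg and Raghu (2015) and Sekar et al. (2021), who ask when individual scores suffice to select a good team. Definition 2.1 follows their model, and the threshold comparison in the proof of Theorem 5.1 follows their pattern of analysis. Our score plays the role of the replication score of Sekar et al. Their constant-factor guarantee concerns functions of independent scalar performances with an extended diminishing-returns property. Theorem 5.2 shows that no universal constant is possible for mutual information.

**Information Inequalities.** Land et al. (2005) and Sutskover et al. (2005) found the extremes of information combining for symmetric channels with a uniform binary input. Dikshtein et al. (2022) study the maximum of $I(U;W)$ under two information constraints, mainly for binary symmetric and Gaussian sources. Eq. (2) says that the strong data processing constant of the channel $Y\to U$ at input $\pi$ is at most $I(U;Y)/m(\mu)$. Makur and Zheng (2015) bound that constant through maximal correlation. A similar dependence on the smallest atom occurs in the log-Sobolev constants of Diaconis and Saloff-Coste (1996).

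## 8. Conclusion

For conditionally independent modalities, the label distribution determines how much ranking can lose. We identified the loss of MCI ranking and of the best possible score, up to universal constants in general and with exact leading constants asymptotically. Exact ratios for a fixed distribution remain open. In particular, we do not know whether MCI ranking achieves $1-1/e$ for every binary label. Our results concern population utilities under cross-entropy loss and do not cover regression.

## Appendix A. Preliminary

For $x\ge-1$, let $\Phi(x)=(1+x)\ln(1+x)-x$. Taylor's formula gives

$$\Phi(x)=x^2\psi(x),\qquad\psi(x)=\int_0^1\frac{1-t}{1+tx}\,dt.$$

The function $\psi$ is positive and decreasing. With $R=1/\mu-1$ we have $m(\mu)=\psi(R)$, so $m$ is increasing. For $u\in[0,1]$, we have $\Phi(-u)=\sum_{j\ge2}u^j/(j(j-1))$. We also use $t\ln(1/t)\le h(t)\le t\ln(e/t)$.

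**Proposition A.1.** *For $0<\mu\le1/2$ and $a=\ln(1/\mu)$,*

$$m(\mu)\ge\mu\max\{\tfrac12+\tfrac a3,\ a-1\}\qquad\text{and}\qquad m(\mu)\ge\max\{h(\mu)/2,\ h(\mu)-2\mu\}.$$

**Proof** Put $\bar\mu=1-\mu$. Then

$$a=\sum_{j\ge1}\frac{\bar\mu^j}{j},\qquad\frac{m(\mu)}\mu=\frac{a-\bar\mu}{\bar\mu^2}=\sum_{j\ge0}\frac{\bar\mu^j}{j+2}.$$

The first claim follows from $1/(j+2)\ge1/(3j)$ for $j\ge1$ and from $\bar\mu\le1$. It implies $m(\mu)\ge h(\mu)-2\mu$.

Next, $h(\mu)/\mu=a+1-\sum_{j\ge1}\mu^j/(j(j+1))$. Hence

$$\frac{2m(\mu)-h(\mu)}{\mu}\ge B(\mu):=\frac{2(a-\bar\mu)}{\bar\mu^2}-a-1+\frac\mu2+\frac{\mu^2}6=\sum_{j\ge1}\frac{j-2}{j(j+2)}\bar\mu^j+\frac\mu2+\frac{\mu^2}6.$$

The series shows that $B''\ge1/3$. The closed form gives $B(1/4)=0.0115\ldots$ and $B'(1/4)=-0.0503\ldots$. Therefore $B\ge B(1/4)-\frac32B'(1/4)^2>0$. ■

**Proposition A.2.** *Let $x,z:\{1,\dots,K\}\to[-1,\infty)$ have mean zero under $\pi$. With all expectations taken under $\pi$,*

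$$m(\mu)\,\Phi(\mathbb E[xz])\le\mathbb E[\Phi(x)]\;\mathbb E[\Phi(z)].$$

**Proof** Write $m=m(\mu)$. Since $1+x$ and $1+z$ are densities with respect to $\pi$, both $x$ and $z$ are at most $R$, and $\mathbb E[xz]\ge-1$. The claim is trivial if $\mathbb E[xz]=0$.

*Positive correlation.* We have $\mathbb E[x^2]=\mathbb E[(1+x)^2]-1\le R$, and likewise for $z$. Write $\mathbb E[x^2]=R\xi^2$ and $\mathbb E[z^2]=R\zeta^2$, with $\xi,\zeta\in(0,1]$. For each class $j$, the zero mean and Cauchy–Schwarz give

$$R\xi^2\ge\pi_jx(j)^2+\frac{(\pi_jx(j))^2}{1-\pi_j}=\frac{\pi_j}{1-\pi_j}x(j)^2\ge\frac{x(j)^2}R.$$

Thus $x\le R\xi$, and so $\mathbb E[\Phi(x)]\ge R\xi^2\psi(R\xi)$. Similarly, $\mathbb E[\Phi(z)]\ge R\zeta^2\psi(R\zeta)$.

Now write

$$\psi(e^s)=\int_{-\infty}^0\frac{(1-e^r)e^r}{1+e^{r+s}}\,dr.$$

The integrand is jointly log-concave in $(r,s)$. Marginals of log-concave functions are log-concave (Prékopa, 1973), so $\ln\psi(e^s)$ is concave in $s$. Since $\ln\xi$ and $\ln\zeta$ are both nonpositive, this gives $\psi(R)\psi(R\xi\zeta)\le\psi(R\xi)\psi(R\zeta)$. Finally, $0<\mathbb E[xz]\le R\xi\zeta$, so

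$$m\,\Phi(\mathbb E[xz])\le R^2\xi^2\zeta^2\,\psi(R)\psi(R\xi\zeta)\le\mathbb E[\Phi(x)]\,\mathbb E[\Phi(z)].$$

*Negative correlation.* Here we use only that $x,z$ have mean zero and take values in $[-1,R]$. Replace them by their rearrangements on $[0,1]$ with Lebesgue measure, making $x$ nondecreasing and $z$ nonincreasing. Their individual distributions are unchanged. By the rearrangement inequality, $\mathbb E[xz]$ does not increase, and it remains at least $-1$. As $\Phi$ decreases on $[-1,0]$, it suffices to treat the rearranged pair.

Let $x_\pm,z_\pm\ge0$ denote positive and negative parts, and put

$$u=-\mathbb E[xz],\qquad u_1=\mathbb E[x_+z_-],\qquad u_2=\mathbb E[x_-z_+],\qquad t=\mathbb E[x_+]>0.$$

Then $0<u\le\min\{1,u_1+u_2\}$. The functions $x_+/(1+x_+)$ and $z_-$ are both nondecreasing. Chebyshev's association inequality, under the probability density $1+x$, therefore gives

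$$u_1\ge t\,\mathbb E[(1+x)z_-]\ge t\,\mathbb E[-(1+x)z]=tu.$$

For $j\ge2$, we apply this bound, then Jensen's inequality under the density $x_+/t$, and then Cauchy–Schwarz:

$$u_1^2u^{j-2}\le t^2(u_1/t)^j\le\big(\mathbb E[x_+z_-^{j/2}]\big)^2\le\mathbb E[x_+^2]\,\mathbb E[z_-^j].$$

Sum with weights $1/(j(j-1))$ and use $m\,x_+^2\le\Phi(x_+)$. Together with the symmetric argument for $u_2$, this yields

$$m\,u_1^2\psi(-u)\le\mathbb E[\Phi(x_+)]\,\mathbb E[\Phi(-z_-)],\qquad m\,u_2^2\psi(-u)\le\mathbb E[\Phi(-x_-)]\,\mathbb E[\Phi(z_+)].$$

Take square roots, add, and apply Cauchy–Schwarz once more. Since $\Phi(x)=\Phi(x_+)+\Phi(-x_-)$, we obtain

$$m\,\Phi(-u)\le m\,(u_1+u_2)^2\psi(-u)\le\mathbb E[\Phi(x)]\,\mathbb E[\Phi(z)].\qquad■$$

## Appendix B. Proofs for Main Text

Throughout, $m=m(\mu)$ unless another argument is shown. The random choices made by different modalities in our constructions are independent.

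**Proof of Theorem 3.1** Define

$$x_u(j)=\frac{\Pr(Y=j\mid U=u)}{\pi_j}-1,\qquad z_w(j)=\frac{\Pr(Y=j\mid W=w)}{\pi_j}-1,\qquad\omega(u,w)=\mathbb E_\pi[x_uz_w].$$

The average of $\mathbb E_\pi[\Phi(x_u)]$ over $u\sim P_U$ is $I(U;Y)$, and likewise for $W$. By conditional independence, $(U,W)$ has density $1+\omega$ with respect to $Q=P_U\otimes P_W$. Hence $I(U;W)=\mathbb E_Q[\Phi(\omega)]$. Integrating Proposition A.2 against $Q$ gives

$$\mathbb E_Q[\Phi(\omega)]\le I(U;Y)I(W;Y)/m.\tag{4}$$

The bounds on $m$ are in Proposition A.1. ■

**Proof of Proposition 3.1** Taking $U=W=\mathbb 1(Y=K)$ shows that $c(\pi)\le h(\mu)$.

For the asymptotic claim, fix $\xi\in(0,1)$. Let $x$ equal $R\xi$ on class $K$ and $-\xi$ elsewhere, so that $\mathbb E_\pi[x]=0$ and $\mathbb E_\pi[x^2]=R\xi^2$. For small $\delta>0$, take a binary $U$ with $x_U=x$ with probability $\delta$, and $x_U=-\delta x/(1-\delta)$ otherwise. Let $W$ be a conditionally independent copy. Then

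$$I(U;Y)=\delta\,\mathbb E_\pi[\Phi(x)]+O(\delta^2),\qquad I(U;W)\ge\delta^2\Phi(R\xi^2).$$

Letting $\delta\to0$ gives $c(\pi)\le(\mathbb E_\pi[\Phi(x)])^2/\Phi(R\xi^2)$. This bound depends only on $\mu$ and $\xi$. As $a=\ln(1/\mu)\to\infty$,

$$\mathbb E_\pi[\Phi(x)]=\xi(a+\ln\xi-1)+\Phi(-\xi)+o(1),\qquad\mu\,\Phi(R\xi^2)=\xi^2(a+2\ln\xi-1)+o(1).$$

Hence $c(\pi)/\mu\le a-1+2\Phi(-\xi)/\xi+o(1)$. Since $\Phi(-\xi)\le\xi^2$ and $\xi$ is arbitrary, the upper bound follows. The lower bound is $c(\pi)\ge m\ge\mu(a-1)$. ■

**Proof of Proposition 3.2 and Corollary 3.1** Let $U,W$ be disjoint sets of modalities with joint law $P$. Define $\omega$ and $Q$ as above, and let $\tilde P=(1+\omega)Q$. This is the law that $(U,W)$ would have if they were made conditionally independent. Data processing gives

$$D_{\mathrm{KL}}(P\|\tilde P)\le I(U;W\mid Y)\le\epsilon.$$

Also, $I(U;W)=D_{\mathrm{KL}}(P\|\tilde P)+\mathbb E_P[\ln(1+\omega)]$, so

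$$I(U;W)-I(U;W\mid Y)\le\mathbb E_P[\ln(1+\omega)].$$

Put $\lambda=\eta/\ln(e/\mu)$. The Donsker–Varadhan inequality, $\ln t\le t-1$, and $\mathbb E_Q[\omega]=0$ give

$$\lambda\,\mathbb E_P[\ln(1+\omega)]\le\epsilon+\ln\mathbb E_{\tilde P}[(1+\omega)^\lambda]\le\epsilon+\mathbb E_Q\big[(1+\omega)^{1+\lambda}-1-(1+\lambda)\omega\big].$$

The last integrand and its derivative vanish at $\omega=0$. Since $1+\omega\le1/\mu$, its second derivative is at most $\lambda(1+\lambda)\mu^{-\lambda}\Phi''(\omega)\le\lambda e^\eta\Phi''(\omega)$. The integrand is therefore at most $\lambda e^\eta\Phi(\omega)$.

Eq. (4) depends only on the laws of $(U,Y)$ and $(W,Y)$, so it still applies. With $m'=e^{-\eta}m$, Eq. (1) now gives

$$I(U,W;Y)\ge I(U;Y)+I(W;Y)-\frac{I(U;Y)I(W;Y)}{m'}-\frac\epsilon\lambda.\tag{5}$$

Let $g(A)=(m'-I(A;Y))_+$. We claim that for $X\notin A$,

$$g(A\cup\{X\})\le g(A)\,e^{-I(X;Y)/m'}+\epsilon/\lambda.$$

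If $g(A)=0$, this follows from monotonicity of the utility. Otherwise it follows from Eq. (5) and $1-t\le e^{-t}$. Induction gives $g(S)\le m'e^{-s/m'}+|S|\epsilon/\lambda$. Since $m'\le m$, this proves the proposition.

For the corollary, set $\epsilon=0$ and let $\eta\to0$. The upper bound follows from Eq. (1). ■

**Proof of Theorem 4.1** Let $S^*$ be an optimal set of size $q$. The average score in $S_p$ is at least the average score in $S^*$. By Proposition 2.1 and Eq. (1),

$$\sum_{X\in S_p}I(X;Y)\ge\frac pq\sum_{X\in S^*}I(X;Y)-p\epsilon\ge\frac pq\,\mathrm{OPT}-2p\epsilon.$$

On $[0,\infty)$, the function $G(s)=m(1-e^{-s/m})$ is increasing, concave and $1$-Lipschitz, with $G(0)=0$. Since $\mathrm{OPT}\le H(Y)$,

$$G\Big(\sum_{X\in S_p}I(X;Y)\Big)\ge G\Big(\frac pq\mathrm{OPT}\Big)-2p\epsilon\ge\frac{\mathrm{OPT}}{H(Y)}\,G\Big(\frac pqH(Y)\Big)-2p\epsilon.$$

Proposition 3.2 gives Eq. (3). For the last statement, take $\epsilon=0$, $p=q$ and $\eta\to0$. ■

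**Proof of Theorem 4.2** The best single modality has utility at least $\mathrm{OPT}/q$, so $\rho_q\ge1/q$. Theorem 4.1 also gives

$$\rho_q\ge\frac{1-e^{-2\kappa}}{2\kappa}\ge\frac{1-e^{-2}}{2\kappa}\ge\frac{0.43}\kappa.$$

For the upper bounds, take $q$ copies of $\mathbb 1(Y=K)$, and $q$ modalities that each reveal $Y$ with probability $1/\kappa$. Every modality has utility $h(\mu)$, so ranking may select the copies. An arbitrarily small decrease in the revealing probability would force this choice. The copies have joint utility $h(\mu)$, while the others have joint utility $H(Y)(1-(1-1/\kappa)^q)$. Thus

$$\rho_q\le\frac1{\kappa(1-e^{-q/\kappa})}\le\frac1{(1-1/e)\min\{q,\kappa\}}.$$

Letting $q\to\infty$ in the first inequality gives $\rho\le1/\kappa$. ■

**Proof of Theorem 4.3** Theorems 3.1 and 4.1 give

$$\rho\ge\frac{m}{h(\mu)}\cdot\frac{1-e^{-\kappa}}\kappa\ge\Big(1-\frac2{\ln(1/\mu)}\Big)\frac{1-e^{-\kappa}}\kappa.$$

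For the upper bound, consider any sequence of distributions with $\mu\to0$. By passing to subsequences, we may assume that $\kappa\to\infty$ or that $\kappa$ is bounded. In the first case, the bound $\rho\le1/\kappa$ suffices.

In the second case, $H(Y)=\kappa h(\mu)\to0$, so $\beta=1-\pi_1\to0$. Put $r=\beta/\mu\ge K-1$. We have $\beta\ln(1/\beta)\le H(Y)\le\kappa\mu\ln(e/\mu)$, which gives $r\le\kappa(2+\ln r)$ once $\beta\le1/e$. Hence $r$ is bounded, and

$$h(\beta)\le H(Y)\le h(\beta)+\beta\ln r=(1+o(1))h(\beta).$$

For $q\ge\kappa$, take two groups of $q$ modalities.

- Each $A_i$ reveals $\mathbb 1(Y=K)$ with probability $\kappa/q$ and is blank otherwise. Its utility is $H(Y)/q$.
- Each bit $B_i$ equals $1$ if $Y\ne1$, and equals $1$ with probability $\beta^{1/q}$ if $Y=1$. Its utility is at most $\sum_j\pi_jD_{\mathrm{KL}}(P_{B_i\mid Y=j}\|P_{B_i\mid Y=1})=\beta\ln(1/\beta)/q<H(Y)/q$.

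Ranking selects the $A_i$, whose joint utility is $h(\mu)(1-(1-\kappa/q)^q)$. The $B_i$ determine $\mathbb 1(Y\ne1)$ unless they all equal $1$, which has probability at most $2\beta$. Therefore $\mathrm{OPT}\ge h(\beta)-2\beta\ln2=(1-o(1))H(Y)$, uniformly in $q$. Letting $q\to\infty$ completes the proof. ■

**Proof of Theorem 5.1** We first bound the ratio in terms of

$$\gamma=\max_{1\le\ell<K}\frac{H(\max\{Y,\ell\})}{\max_{k>\ell}m_k},$$

and then bound $\gamma$ in terms of $\nu$.

The chain rule shows that $0=f_1(S)\le\dots\le f_K(S)=I(S;Y)$. Applied to $Z=\max\{Y,\ell\}$, it also gives

$$I(S;Y)=I(S;Z)+f_\ell(S)\le H(\max\{Y,\ell\})+f_\ell(S).\tag{6}$$

Conditioning on $\{Y\le k\}$ preserves conditional independence, and the rarest class then has probability $\pi_k/b_k$. So for $k\ge2$ and $s_k=\sum_{X\in S}f_k(X)$, Corollary 3.1 yields

$$m_k(1-e^{-s_k/m_k})\le f_k(S)\le s_k.\tag{7}$$

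*The selected set.* Let $S$ be the selected set and $\tau$ its smallest score. Suppose that $\tau>0$, and let $k$ be the largest index with $m_k\ge\tau$. Every $X\in S$ attains its score at an index at most $k$, so $f_k(X)\ge L\tau/q$. The left side of Eq. (7) increases in both $m_k$ and $s_k$. Hence

$$I(S;Y)\ge f_k(S)\ge(1-e^{-L})\tau.$$

The resulting bound on $I(S;Y)$ is trivial if $\tau=0$.

*The omitted set.* Let $T=S^*\setminus S$ for an optimal set $S^*$. Let $\ell$ be the largest index with $m_\ell>\tau$, or $\ell=1$ if there is none. Every $X\in T$ has score at most $\tau$, so $f_\ell(X)\le L\tau/q$ and $f_\ell(T)\le L\tau$. All $k>\ell$ satisfy $m_k\le\tau$, so $H(\max\{Y,\ell\})\le\gamma\tau$. This also holds when $\ell=K$, since the entropy is then zero. Eq. (6) gives $I(T;Y)\le(L+\gamma)\tau$, and therefore

$$\mathrm{OPT}\le I(S;Y)+I(T;Y)\le\Big(1+\frac{L+\gamma}{1-e^{-L}}\Big)I(S;Y).\tag{8}$$

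*The tail entropy.* Write $t_j=\pi_j+\dots+\pi_K$, so that $t_j\le\nu\pi_j$. Fix $\ell<K$, and put $t=t_{\ell+1}$ and $d=\ln(\nu/t)\ge\ln\nu$. By the chain rule,

$$H(\max\{Y,\ell\})=h(t)+\sum_{j>\ell}t_j\,h(\pi_j/t_j)\le t\ln\frac et+t\ln(e\nu)=t(2+d).$$

For $\delta\in(0,1)$, let $k$ be the smallest index above $\ell$ with $b_k\ge\delta$. Either $k=\ell+1$ or $t_k>1-\delta$. In both cases, $\pi_k\ge r:=(1-\delta)t/\nu$. Monotonicity of $m(\cdot)$ and Proposition A.1 give

$$m_k\ge b_k\,m(r/b_k)\ge r\max\Big\{\frac12+\frac13\ln\frac\delta r,\ \ln\frac\delta r-1\Big\}.$$

With $\delta=1/2$, the first term gives $m_k\ge t(2+d)/(8\nu)$. Hence $\gamma\le8\nu$. Since $3\le L\le3\nu$, the factor in Eq. (8) is at most $1+11\nu/0.95<13\nu$.

For large $\nu$, take $\delta=1/\ln\nu$. The second term gives

$$m_k\ge\frac{(1-\delta)t}{\nu}\,(d-\ln\ln\nu-1).$$

Since $d\ge\ln\nu$, we obtain $\gamma\le(1+o(1))\nu$. As $L\to\infty$ and $L=o(\nu)$, the factor in Eq. (8) is at most $(1+o(1))\nu$. ■

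**Proof of Theorem 5.2** The lower bounds follow from Theorem 5.1 and $\rho_q^*\ge\rho_q\ge1/q$. The upper bound is trivial if $\nu<e$, so assume $\nu\ge e$.

Let $k$ attain the maximum that defines $\nu$. The classes $k,\dots,K$ have total mass $\nu\pi_k$, so $\pi_k\le1/\nu<1/2$. Start with each of these classes in its own group, and repeatedly merge two groups that each have mass at most $\pi_k/2$. At the end, every group has mass at most $\pi_k$, and all but at most one have mass greater than $\pi_k/2$.

Let $V$ contain $q$ copies of the indicator of each group. These modalities are functions of $Y$, so they are conditionally independent. Copies receive equal scores under any scoring rule. Ranking may therefore return $q$ copies of a highest-scoring indicator, with utility at most

$$h(\pi_k)\le\pi_k(1+\ln(1/\pi_k)).$$

Now take the indicators of the $q$ heaviest groups, or of all groups if there are at most $q$. These groups have total mass at least $\pi_k\min\{q/2,\nu\}$. Each has mass at most $\pi_k$, so their indicators have joint entropy, and hence utility, at least $\pi_k\min\{q/2,\nu\}\ln(1/\pi_k)$. It follows that

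$$\rho_q^*(\pi)\le\frac{1+1/\ln\nu}{\min\{q/2,\nu\}}\le\frac4{\min\{q,\nu\}}.$$

Taking $q\ge2\nu$ in the first inequality gives $\rho^*(\pi)\le(1+o(1))/\nu$. ■
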